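# Perfect Pufferfish Privacy for Multi-user Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately the sum of $n$ users' data can be released while leaking nothing about whether any user's data follows distribution $P$ or $Q$. Wasserstein calibrations need noise of order $1/\epsilon$ for this secret, and no independent additive noise attains $\epsilon=0$. Let $P$ and $Q$ have bounded support and first differ in their $k$th moment. We prove that, for small $\epsilon\ge0$, the minimax root mean squared error over all mechanisms is of order $\min\{n,1/\epsilon\}^{1/k}$. Perfect privacy therefore costs $n^{1/k}$. We characterize its leading constant, whose universal factor is $1$ for $k=1$, is $2$ for $k=2$, and tends to $\pi$. If the users' own messages must be private, the optimal error is of order $\sqrt n$ for every $k\ge2$, even with interaction. We identify this gap as a form of Bell nonlocality.

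## 1 Introduction

Differential privacy limits what a released statistic says about the value of one record [1]. At privacy budget $\epsilon=0$, it forces the release to be independent of the data. Pufferfish privacy [2] admits other secrets, such as the population from which a record is drawn. Such a secret can be hidden completely by a release that is still informative.

Ding, Lu, Yang and Zhang [3] studied this secret in a multi-user system with a summation query. Their set $\mathbb S_{P,Q}$ asks that a user following $P$ be indistinguishable from one following $Q$. Building on the Wasserstein and Kantorovich mechanisms [4, 5], they calibrate Laplace noise from the statistics of the protected user alone. Yang et al. [6] later reduced the Laplace scale of the Kantorovich mechanism. These scales grow as $1/\epsilon$. The model of [3] also lets each user apply a randomized function $f_i$ before the summation, but the design of $f_i$ is set aside there.

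Hiding a distribution by local randomization was studied by Kawamoto and Murakami [7] and by Geumlek and Chaudhuri [8]. Zero leakage under a fixed prior is treated in [9, 10], and for genomic counts in [11]. To our knowledge, these works do not determine the error of a perfectly private sum.

This paper determines that error. We keep the feature of [3] that a user's protection holds whatever the other users' statistics are. Let $k$ be the order of the first moment in which $P$ and $Q$ differ. We contribute four results.

1. A mechanism of the form $\sum_i f_i(D_i)+N$ attains perfect privacy with error $O(n^{1/k}/k)$. It protects all pairs on $[-1,1]$ that share $k-1$ moments at once.
2. A converse for arbitrary mechanisms shows that this is optimal in both $n$ and $k$. For $\epsilon>0$, both bounds hold with $\min\{n,1/\epsilon\}$ in place of $n$.
3. For every pair, the optimal error of perfect privacy is $(\kappa_k+o(1))(an)^{1/k}$. Here $a$ is an explicit function of the pair, and $\kappa_k$ depends only on $k$.
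4. Local mechanisms need error of order $\sqrt n$. For finitely supported pairs, we also determine exactly when every perfectly private mechanism is local.

**Table 1.** Optimal error for a fixed pair with $k\ge2$.

| Mechanisms | small $\epsilon>0$ | $\epsilon=0$ |
|---|---|---|
| Laplace noise, any calibration | $\Theta(1/\epsilon)$ | impossible |
| Local, possibly interactive | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| All | $\Theta(\min\{n,1/\epsilon\}^{1/k})$ | $(\kappa_k+o(1))(an)^{1/k}$ |

**Organization.** Section 2 recalls the framework and introduces our noise. Section 3 sets up the system. Section 4 states and proves the results. Two auxiliary lemmas are proved in the appendix.

**Notation.** We write $\mathrm i=\sqrt{-1}$ and $\hat\mu(t)=\int e^{\mathrm itx}\mu(dx)$. The variation of a signed measure is $|\mu|$, and its total mass is $\|\mu\|$. For a function $K$, put $K_\sigma(y)=K(y/\sigma)/\sigma$. The Wasserstein distances are $W_2$ and $W_\infty$. The letter $C$ denotes absolute constants. Two laws are *$\epsilon$-close* if each is at most $e^\epsilon$ times the other.

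## 2 Preliminary

### 2.1 Pufferfish privacy

A release $Y$ attains $(\epsilon,\mathbb S)$-pufferfish privacy if its conditional laws given $s$ and $s'$ are $\epsilon$-close, for each $(s,s')\in\mathbb S$ and each admissible prior $\rho$ [2]. We call the case $\epsilon=0$ *perfect privacy*. Two $\epsilon$-close laws satisfy $|\alpha-\beta|\le\tanh(\epsilon/2)(\alpha+\beta)$, so

$$\|\alpha-\beta\|\le\epsilon. \tag{1}$$

**Kantorovich mechanism.** Adding Laplace noise of scale $\theta=W_\infty(P,Q)/\epsilon$ makes $P$ and $Q$ $\epsilon$-close [4, 5]. The same scale works when other independent users contribute to the sum [3].

### 2.2 Band-limited noise

Noise with a compactly supported characteristic function erases all high frequencies. Vatedka, Kashyap and Thangaraj [12] used such characteristic functions to obtain perfect secrecy in a relay channel. We need the following variants of the Jackson and de la Vallée Poussin kernels.

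**Lemma 1.** *There are an even probability density $K$, an even real Schwartz function $H$, and a constant $A\ge1$ with the following properties.*

- *(a) $\hat K$ vanishes outside $[-1,1]$, and $H*K=K$.*
- *(b) $(1+y^2)^2K(y)$ lies between two positive constants, and $K*K\le CK$. In particular, $K$ has finite variance $v$.*
- *(c) If $\psi\in C^4$ is supported in $[-2,2]$, its inverse Fourier transform has modulus at most $C\|\psi\|_{C^4}K$.*
- *(d) $H$ and $K$ are entire, and $|H^{(j)}|,|K^{(j)}|\le A^jK$ on $\mathbb R$ for all $j\ge1$.*

The proof is in Appendix A.

## 3 Multi-user System

There are $n$ independent users with data $D_i\in[-1,1]$. Other bounded ranges follow by an affine change of variable. An absent user contributes $0$, as in [3]. The query is $f(D)=\sum_iD_i$. A *mechanism* is any Markov kernel $M(\cdot\mid x)$ from datasets $x\in[-1,1]^n$ to outputs $Y\in\mathbb R$. Its error is

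$$\operatorname{err}(M)=\sup_x\ \mathbb E\big[(Y-f(x))^2\mid D=x\big]^{1/2}.$$

For centered additive noise, this is the standard deviation of the noise.

### 3.1 Secret

Fix distinct laws $P,Q$ on $[-1,1]$. Their *order* is the least $k\ge1$ with $\int x^k\,d(P-Q)\ne0$. It is finite by the Weierstrass theorem. Put $\Delta(t)=|\hat P(t)-\hat Q(t)|$. Then $\Delta(t)/t^k$ has a positive limit as $t\downarrow0$.

The set $\mathbb S_{P,Q}$ contains the pair ("$D_i\sim P$", "$D_i\sim Q$") for every $i$. We admit all distributions and presence probabilities for the other users. Since point masses are admitted, privacy is equivalent to the following condition:

$$\int M(\cdot\mid x)\,P(dx_i)\ \text{ and }\int M(\cdot\mid x)\,Q(dx_i)\ \text{ are $\epsilon$-close for all } i,\ x_{-i}. \tag{2}$$

Let $R_n(\epsilon)$ be the infimum of $\operatorname{err}(M)$ subject to (2).

Write $g_t(x)=\mathbb E[e^{\mathrm it(Y-f(x))}\mid D=x]$ for the characteristic function of the error. By (1) and (2),

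$$\Big|\int g_t(x)\,e^{\mathrm itx_i}\,(P-Q)(dx_i)\Big|\le\epsilon\qquad\text{for all } t,\ i,\ x_{-i}. \tag{3}$$

**Example 1 (parity pair).** A user's datum is the average of $k$ independent fair signs, and the secret is their product. Let $P$ and $Q$ be the two conditional laws. Their supports are disjoint, so the datum reveals the secret. We have $\hat P(t)-\hat Q(t)=2(\mathrm i\sin(t/k))^k$, so the order is $k$.

### 3.2 Local mechanisms

A mechanism is *local* if $Y$ is a randomized function of a transcript $T$, taking values in a standard Borel space, such that:

- the kernel from $D$ to $T$ satisfies (2);
- under every product prior, $D_1,\dots,D_n$ are conditionally independent given $T$.

The second property holds for $T=(f_1(D_1),\dots,f_n(D_n))$ with independent randomizers. It also holds for public interactive protocols with finitely many rounds, because each message reweights only its sender's posterior. Let $R_n^{\rm loc}(\epsilon)$ be the infimum of the error over local mechanisms.

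## 4 Optimal Pufferfish Privacy on $\mathbb S_{P,Q}$

We first record the limits of recalibrating additive noise.

**Proposition 1.** *No mechanism $Y=f(D)+N$ with $N$ independent of $D$ is perfectly private. If $N$ is Laplace, privacy requires scale $\theta=\Omega(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* Here (3) reads $|\mathbb Ee^{\mathrm itN}|\,\Delta(t)\le\epsilon$. The left side is positive for small $t>0$, which proves the first claim. For Laplace noise, the same inequality forces $\theta\to\infty$ as $\epsilon\to0$.

The function $\phi(y)=\int|y-x|\,(P-Q)(dx)$ has distributional second derivative $2(P-Q)$. Hence $\phi(y)\neq0$ for some $y$. With $x_{-i}=0$, the log ratio of the two output densities at $y$ is $-\phi(y)/\theta+O(\theta^{-2})$. Its modulus must be at most $\epsilon$. ∎

### 4.1 $(\epsilon,\mathbb S_{P,Q})$-Pufferfish Privacy: Sufficient Condition

The mechanism has two parts. One shared noise removes the difference between $P$ and $Q$ at high frequencies. Each user cancels the small remaining difference by altering the report with low probability.

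**Theorem 1.** *Let $n,k\ge1$, $0\le\epsilon\le1$ and $m=\min\{n,1/\epsilon\}$. There are independent randomized functions $f_i$ and an independent noise $N$ such that*

$$Y=\sum_{i=1}^n f_i(D_i)+N$$

*has error at most $Cm^{1/k}/k$ and attains $(\epsilon,\mathbb S_{P,Q})$-pufferfish privacy for every pair of order at least $k$. If $m=n$, the privacy is perfect.*

*Proof.* Set

$$\sigma=\frac{8eA\,m^{1/k}}{k},\qquad z=\frac A\sigma,\qquad p=\sum_{j\ge k}\frac{z^j}{j!}.$$

For $j\ge k$ we have $z^j/j!\le(ez/k)^j\le8^{-j}/m$. Thus

$$p\le\frac{8^{1-k}}{7m}. \tag{4}$$

Let $N$ have density $K_\sigma$. Lemma 1(d) gives $|H_\sigma^{(j)}|,|K_\sigma^{(j)}|\le z^jK_\sigma$ for $j\ge1$.

*Case $m=n$.* For $x\in[-1,1]$ define

$$r_x=\sum_{j\ge k}\frac{(-x)^j}{j!}H_\sigma^{(j)}.$$

Then $|r_x|\le pK_\sigma$ and $\int r_x=0$. So $K_\sigma-r_x/p$ is a probability density bounded by $2K_\sigma$. Let $f_i(x)=x$ with probability $1/(1+p)$, and otherwise draw $f_i(x)$ from this density. The law of $f_i(x)$ is $(\delta_x+pK_\sigma-r_x)/(1+p)$.

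Since $H_\sigma*K_\sigma=K_\sigma$, the function $r_x*K_\sigma$ is the tail of the Taylor series of $K_\sigma(\cdot-x)$ in $x$. Therefore $f_i(x)+N$ has density

$$\frac1{1+p}\Big(\sum_{j<k}\frac{(-x)^j}{j!}K_\sigma^{(j)}+p\,K_\sigma*K_\sigma\Big).$$

This is a polynomial in $x$ of degree less than $k$, so its averages under $P$ and $Q$ coincide. Adding the other, independent reports preserves the equality. The argument applies to each $i$ with the same $N$, and proves (2) with $\epsilon=0$.

For the error, put $e_i=f_i(x_i)-x_i$. Then $\mathbb Ee_i^2\le2p(v\sigma^2+1)$. As $\Pr(e_i\ne0)\le p$, the Cauchy–Schwarz inequality gives $(\mathbb Ee_i)^2\le p\,\mathbb Ee_i^2$. Hence

$$\mathbb E(Y-f(x))^2\le v\sigma^2+2(np+n^2p^2)(v\sigma^2+1).$$

By (4), $np\le k^{-2}\le\min\{1,\sigma^2\}$. The right side is therefore at most $(5v+4)\sigma^2$.

*Case $m=1/\epsilon<n$.* Let $f_i$ be the identity, so that the error is $\sqrt v\,\sigma$. Taylor expansion gives $|(P-Q)*K_\sigma|\le2pK_\sigma$. From $|K_\sigma'|\le zK_\sigma$, both $P*K_\sigma$ and $Q*K_\sigma$ are at least $e^{-z}K_\sigma$. Their ratio, in either order, is at most $1+2pe^z$. Since $e^z\le2^k$, (4) gives $2pe^z\le1/m=\epsilon$. ∎

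**Remark 1.** In the perfectly private mechanism, the expected number of altered reports in the whole system is at most $1/7$. Changing one user at a time shows that $Y$ has the same law under all $2^n$ assignments of $P$ and $Q$. Thus a whole class of users is hidden at no extra cost.

**Remark 2.** For $n=1$, the rate $1/k$ is the classical Jackson–Korovkin rate for positive polynomial operators [13]. Applying such an operator to each user separately gives $\sqrt n/k$. Sharing the noise is what gives $n^{1/k}/k$.

### 4.2 $(\epsilon,\mathbb S_{P,Q})$-Pufferfish Privacy: Necessary Condition

The converse averages over a family of priors, in the spirit of the van Trees inequality. We index the priors by a complex number, which turns (3) into an approximate Cauchy–Riemann equation with a forcing term.

**Theorem 2.** *For all $P,Q$, $n\ge1$, $\epsilon\ge0$ and $t>0$,*

$$R_n(\epsilon)\ge\frac1t\cdot\frac{\Delta(t)-\epsilon}{\Delta(t)+4/n}.$$

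*Proof.* Let $M$ satisfy (2) and have finite error. Put $\eta=t\operatorname{err}(M)$, so that $|g_t(x)-1|\le\eta$ for all $x$. Let $\nu=(P+Q)/2$ and $\omega=\Delta(t)/2$. Choose a real $\alpha$ such that

$$u(x)=\tfrac12e^{\mathrm i\alpha}e^{\mathrm itx}\,\frac{d(P-Q)}{d\nu}(x)$$

satisfies $\int u\,d\nu=\omega$. Note that $|u|\le1$. For complex $w$ with $|w|<1$, define

$$\nu_w=\frac{1+\operatorname{Re}(\bar wu)}{1+\omega\operatorname{Re}w}\,\nu,\qquad F(w)=\int g_t\,d\nu_w^{\otimes n}.$$

Each $\nu_w$ is a probability measure, so $|F-1|\le\eta$.

With $\bar\partial=\partial/\partial\bar w$, we have

$$\bar\partial\nu_w=\frac{u\nu-\omega\nu_w}{2(1+\omega\operatorname{Re}w)}.$$

By (3), integrating $g_t$ against $u\nu$ in any one coordinate gives a number of modulus at most $\epsilon/2$. The product rule yields

$$\bar\partial F(w)=\frac{n\,(E(w)-\omega F(w))}{2(1+\omega\operatorname{Re}w)},\qquad|E(w)|\le\epsilon/2.$$

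Put $b=\omega(1-\eta)-\epsilon/2$. We claim that $nb\le2\eta$, and may assume $b>0$. Then

$$-\operatorname{Re}\bar\partial F\ge\frac{nb}{2(1+\omega\operatorname{Re}w)}\ge\frac{nb}2(1-\omega\operatorname{Re}w).$$

Integrate over the disc of radius $\ell<1$ and apply Green's formula:

$$\frac{nb}{2}\pi\ell^2\le\Big|\iint_{|w|\le\ell}\bar\partial F\Big|=\Big|\frac1{2\mathrm i}\oint_{|w|=\ell}(F-1)\,dw\Big|\le\pi\ell\eta.$$

Letting $\ell\to1$ proves the claim. Rearranging it gives $\eta\ge(\Delta(t)-\epsilon)/(\Delta(t)+4/n)$. ∎

**Corollary 1.** *Let $m=\min\{n,1/\epsilon\}$.*

*(a) For each pair of order $k$ there are $c,\epsilon_0>0$ such that $cm^{1/k}\le R_n(\epsilon)\le Cm^{1/k}$ for all $n\geq1$ and $0\le\epsilon\le\epsilon_0$.*

*(b) For the parity pair, for all $n,k\ge1$ and $0\le\epsilon\le1$,*

$$\frac{m^{1/k}}{3\pi k}\le R_n(\epsilon)\le\frac{Cm^{1/k}}k.$$

*Proof.* The upper bounds follow from Theorem 1.

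For (a), choose $c_0,t_0>0$ with $\Delta(t)\ge c_0(t/t_0)^k$ on $[0,t_0]$. Put $\epsilon_0=c_0/2\le1$ and $t=t_0\max\{1/n,\epsilon/\epsilon_0\}^{1/k}$. Then $\Delta(t)\ge\max\{c_0/n,2\epsilon\}$ and $t\le t_0(\epsilon_0m)^{-1/k}$. Theorem 2 gives $R_n(\epsilon)\ge1/(2t(1+4/c_0))$.

For (b), take $t=k\arcsin(m^{-1/k})\le\frac\pi2km^{-1/k}$. Then $\Delta(t)=2/m$, and Theorem 2 gives $R_n(\epsilon)\ge1/(6t)$. ∎

### 4.3 $(0,\mathbb S_{P,Q})$-Pufferfish Privacy: Exact Asymptotics

For a pair of order $k$, put

$$\mu=\pm\frac{P-Q}{\|P-Q\|},\qquad a=\frac1{k!}\int x^k\,d\mu,$$

with the sign chosen so that $a>0$. Write $\mu=\xi|\mu|$ with a Borel function $\xi:[-1,1]\to\{\pm1\}$. Then $\int\xi\,d\mu=1$.

Call a family of probability laws $(u_\lambda)_{|\lambda|\le1}$ a *$k$-flow* if

$$\hat u_\lambda(t)=\hat u_0(t)\,e^{-\lambda(\mathrm it)^k}.$$

This is a nonnegative solution of the $k$th order heat equation $\partial_\lambda u=-(-\partial_y)^ku$. Define

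$$\kappa_k=\inf_{k\text{-flows}}\ \sup_{|\lambda|\le1}\Big(\int y^2\,du_\lambda\Big)^{1/2}.$$

**Lemma 2.** *We have $\kappa_1=1$, $\kappa_2=2$ and $\lim_{k\to\infty}\kappa_k=\pi$.*

The proof is in Appendix B.

**Theorem 3.** *For every $k$, $0<\kappa_k<\infty$. For every pair of order $k$ and every sequence $\epsilon_n=o(1/n)$, including $\epsilon_n=0$,*

$$R_n(\epsilon_n)=(\kappa_k+o(1))\,(an)^{1/k}.$$

*Proof.* Put $s=(an)^{1/k}$.

*Lower bound.* Suppose that, along a subsequence, there are $\epsilon_n$-private mechanisms with error at most $rs$. We construct a flow from them.

Fix $0<\gamma<1/2$. For $w=(w_0,\dots,w_{k-1})\in\mathbb R^k$ with $\|w\|_1\le1-\gamma$, let

$$\nu_w=|\mu|+\sum_{j<k}w_jx^j\mu .$$

This is a probability measure, and $\nu_w\ge\gamma|\mu|$. Let $F_n(w,t)=\int g_{t/s}\,d\nu_w^{\otimes n}$. As a function of $t$, it is the characteristic function of $(Y-f(D))/s$ under the prior $\nu_w^{\otimes n}$. That law has second moment at most $r^2$.

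Fix $t$. For a complex measure $\beta$, put

$$L(\beta)=\sum_{i=1}^n\int g_{t/s}(x)\,\beta(dx_i)\prod_{l\ne i}\nu_w(dx_l).$$

Clearly $|L(\beta)|\le n\|\beta\|$. The following three facts hold uniformly in $w$.

- By (3), $|L(e^{\mathrm itx/s}\mu)|\le n\epsilon_n/\|P-Q\|=o(1)$.
- By the product rule, $L(x^j\mu)=\partial_{w_j}F_n$ for $j<k$.
- We have $L(x^k\mu)=nk!\,aF_n+O(\sqrt n)$. Indeed, $h=d(x^k\mu)/d\nu_w$ has mean $k!\,a$ and satisfies $|h|\le1/\gamma$. Moreover $L(x^k\mu)=\mathbb E[g_{t/s}(D)\sum_ih(D_i)]$, and the sum has variance at most $n/\gamma^2$.

Expand $e^{\mathrm itx/s}$ through degree $k$. The remainder contributes $O(ns^{-k-1})=o(1)$ to $L$. Since $s^k=an$,

$$\partial_{w_0}F_n+(\mathrm it)^kF_n+\sum_{j=1}^{k-1}\frac{(\mathrm it/s)^j}{j!}\,\partial_{w_j}F_n=o(1). \tag{5}$$

Average over $(w_1,\dots,w_{k-1})$ against a fixed smooth probability density supported in the $\ell_1$-ball of radius $\gamma$. This step is omitted when $k=1$. Call the average $G_n(\lambda,t)$, where $\lambda=w_0$ and $|\lambda|\le\ell:=1-2\gamma$.

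Because $|F_n|\le1$, integration by parts shows that the sum in (5) averages to $O(1/s)$. Thus $\partial_\lambda G_n+(\mathrm it)^kG_n=o(1)$ uniformly in $\lambda$, and

$$G_n(\lambda,t)=G_n(0,t)\,e^{-\lambda(\mathrm it)^k}+o(1). \tag{6}$$

Each $G_n(\lambda,\cdot)$ is the characteristic function of a law with second moment at most $r^2$. By tightness, pass to a subsequence along which the laws at $\lambda=0$ converge weakly. By (6) and Lévy's continuity theorem, the laws then converge for every $|\lambda|\le\ell$. Their limits have second moments at most $r^2$.

Dividing $\lambda$ by $\ell$ and the space variable by $\ell^{1/k}$ turns the limits into a $k$-flow. Hence $\kappa_k\le r\ell^{-1/k}$. Letting $\gamma\to0$ proves $\liminf R_n(\epsilon_n)/s\ge\kappa_k$. Together with Theorem 1, this also shows that $\kappa_k<\infty$.

*Upper bound.* It suffices to treat $\epsilon=0$. Take a $k$-flow with second moments at most $r^2$, and fix $\delta>0$. The densities $U_\lambda=u_\lambda*K_\delta$ form a $k$-flow with second moments at most $r^2+v\delta^2$. They satisfy $|U_\lambda^{(j)}|\le(A/\delta)^jU_\lambda$.

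For a dataset $x$, let $\lambda=\frac1n\sum_i\xi(x_i)$. Define an entire function $b_x$ by

$$1+b_x(z)=e^{\lambda z^k}\prod_{i=1}^n\Big(1-\xi(x_i)\,e^{-zx_i/s}\int e^{zy/s}\mu(dy)\Big).$$

On $|z|\le2A/\delta$, the $i$th factor equals $1-\xi(x_i)z^k/n+O(1/(ns))$, uniformly in $x$. Taking logarithms gives

$$\beta_n:=\sup_x\ \sup_{|z|\le2A/\delta}|b_x(z)|\longrightarrow0.$$

The Taylor coefficients $b_{x,j}$ of $b_x$ are real, and $b_{x,0}=0$. Cauchy's estimate gives $|b_{x,j}|\le\beta_n(\delta/(2A))^j$. Therefore

$$q_x=U_\lambda+\sum_{j\ge1}(-1)^jb_{x,j}U_\lambda^{(j)}$$

satisfies $|q_x-U_\lambda|\le\beta_nU_\lambda$ and $\hat q_x(t)=\hat U_\lambda(t)(1+b_x(\mathrm it))$. It is a probability density once $\beta_n\le1$.

Release $Y=f(x)+sZ$ with $Z\sim q_x$. Then

$$\mathbb E[e^{\mathrm itY}\mid D=x]=\hat U_0(st)\prod_{i=1}^n\big(e^{\mathrm itx_i}-\xi(x_i)\hat\mu(t)\big).$$

By Fourier inversion, this kernel is measurable in $x$. The $i$th factor integrates to zero against $\mu(dx_i)$, so (2) holds with $\epsilon=0$. The squared error is at most $(1+\beta_n)(r^2+v\delta^2)s^2$. Let $n\to\infty$, then $\delta\to0$ and $r\downarrow\kappa_k$.

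Finally, $\kappa_k>0$ follows from Corollary 1(a). ∎

**Example 2.** The pair on $\{1,\dots,5\}$ used in [3] is $P=(0.4,0.1,0,0.1,0.4)$ and $Q=(0,0.05,0.9,0.05,0)$. The calibration there is $\theta=2/\epsilon$, with mean squared error $8/\epsilon^2$. The means agree, the variances differ by $3.3$, and $\|P-Q\|=1.8$. So $k=2$ and $a=11/12$ in these units. The optimal mean squared error under perfect privacy is $(11/3+o(1))n$.

### 4.4 Local Mechanisms

Local differential privacy is known to force error of order $\sqrt n$ for sums [14]. We show that the same barrier holds for distributional secrets. The transport step below is the one used in fair regression [15].

**Theorem 4.** *If $P$ and $Q$ are not $\epsilon$-close, then $R_n^{\rm loc}(\epsilon)\ge c\sqrt n$ for some $c=c(P,Q,\epsilon)>0$. For $\epsilon=0$ one may take $c=W_2(P,Q)/2$. If the order is $k\ge2$, then $R_n^{\rm loc}(0)\le C\sqrt n/k$.*

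*Proof.* Assign $P$ or $Q$ to each user by independent fair coins, and draw the data accordingly. Let $Z_i=\mathbb E[D_i\mid T]$. Conditional independence gives

$$\operatorname{err}(M)^2\ge\mathbb E\operatorname{Var}(f(D)\mid T)=\sum_i\mathbb E(D_i-Z_i)^2.$$

Let $P'$ and $Q'$ be the laws of $Z_i$ given that user $i$ was assigned $P$ and $Q$, respectively. They are $\epsilon$-close because $T$ is private. Also,

$$\mathbb E(D_i-Z_i)^2\ge\tfrac12W_2(P,P')^2+\tfrac12W_2(Q,Q')^2.$$

The $\epsilon$-close pairs on $[-1,1]$ form a weakly compact set that excludes $(P,Q)$. The right side is continuous, so it has a positive minimum on this set. If $\epsilon=0$, then $P'=Q'$, and the triangle inequality bounds it below by $W_2(P,Q)^2/4$.

For the upper bound, each user runs Theorem 1 with $n=1$ and $\epsilon=0$, and publishes $(1+p)(f_i(D_i)+N_i)$. For $k\ge2$ we have $\int y\,r_x(y)\,dy=0$, so this report is unbiased. Its variance is at most $C/k^2$. The curator adds the reports. ∎

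For $k\ge3$, hiding the individual reports thus improves the error from $\sqrt n$ to $n^{1/k}$.

To explain the gap, regard a user's secret as a measurement setting and the datum as its outcome. At $\epsilon=0$, (2) is then a no-signalling condition, and local mechanisms correspond to local hidden variable models. The next theorem makes this precise using the Popescu–Rohrlich box [16]. It is a concrete counterpart of the theorem that the minimal and maximal tensor products of two proper cones agree only when one of them is simplicial [17].

**Theorem 5.** *Let $P,Q$ have finite support and let $n\ge2$. Every perfectly private mechanism is local if and only if $P-Q$ has exactly one positive atom or exactly one negative atom.*

*Proof.* Suppose that $P-Q$ is a multiple of $\nu-\delta_b$, where $\nu$ is a probability law with $\nu(\{b\})=0$. Then (2) says

$$M(\cdot\mid b,x_{-i})=\int M(\cdot\mid x)\,\nu(dx_i).$$

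Let $f_i$ replace $b$ by a draw from $\nu$ and keep every other value. Then $f_i(D_i)$ has the same law under $P$ and $Q$. Applying the displayed identity one coordinate at a time shows that running $M$ on the reports reproduces $M$.

Conversely, suppose that $\mu$ has positive atoms $a_{00},a_{01}$ and negative atoms $a_{10},a_{11}$. Define

$$h(a_{\tau\alpha},a_{\tau'\alpha'})=\frac{c\,\mathbf 1\{\alpha\oplus\alpha'=\tau\tau'\}}{|\mu|(\{a_{\tau\alpha}\})\,|\mu|(\{a_{\tau'\alpha'}\})},$$

and $h=0$ elsewhere, with $c>0$ small enough that $h\le1$. Release $Y\sim\mathrm{Bernoulli}(h(x_1,x_2))$. In either coordinate, the integral of $h$ against $\mu$ has either no nonzero terms or two opposite ones. So $Y$ is perfectly private.

Suppose that this mechanism is local, and draw the data independently from $|\mu|$. Privacy of $T$ gives $\mathbb E[\xi(D_i)\mid T]=0$. Hence, almost surely, the conditional support $\mathcal A_i$ of $D_i$ contains atoms of both signs.

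The event $\Pr(Y=1\mid T)>0$ has positive probability. On this event, almost surely $h>0$ throughout $\mathcal A_1\times\mathcal A_2$, because $Y,D_1,D_2$ are independent given $T$. Picking an atom of each sign from each support gives bits with $\alpha_\tau\oplus\alpha'_{\tau'}=\tau\tau'$ for all $\tau,\tau'\in\{0,1\}$. Adding the four equations modulo $2$ gives $0=1$. ∎

**Remark 3.** The single-atom condition holds for a value against a value, a value against absence, and a finitely supported distribution against absence. It also holds for Bernoulli pairs and for Example 2. Among the four kinds of secret pair in [3], only $\mathbb S_{P,Q}$ can exhibit the gap, and it needs at least four data values. The parity pair with $k=3$ has exactly four.

## 5 Conclusion

We determined the minimax error of a sum under distributional secrets, when the protection must hold for arbitrary statistics of the other users. The first differing moment sets the exponent, and the order of the error stops growing once $\epsilon$ falls below $1/n$. Rare changes to the reports, together with one band-limited noise, attain the optimal order with zero leakage. Local mechanisms cannot do so when $k\ge3$.

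The guarantee concerns one release and the users' distributions, rather than their realized values. We have not found a closed form for $\kappa_k$ when $k\ge3$, nor the leading constant when $n\epsilon$ stays bounded away from zero.

## Appendix

### A Proof of Lemma 1

Let $h$ and $J$ be the probability densities proportional to $(1+y^2)^{-2}$ and $(\sin(y/4)/y)^4$, and put $K=J*h$. The transform of $J$, and hence that of $K$, vanishes outside $[-1,1]$. Choose $\hat H$ smooth, real, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. This gives (a).

One of $|u|$ and $|y-u|$ is at least $|y|/2$, so $(h*h)(y)\le2h(y/2)\le32h(y)$. Since $J\le Ch$, we get $K\le Ch$. Restricting the integral $\int J(u)h(y-u)\,du$ to $|u|\le1$ gives $K\ge h/C$. This proves (b).

For (c), let $\check\psi$ be the inverse transform. Both $|\check\psi(y)|$ and, after four integrations by parts, $y^4|\check\psi(y)|$ are at most $C\|\psi\|_{C^4}$. Now use (b).

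Both $H$ and $K$ are entire because their transforms have compact support. Applying (c) to $(-\mathrm it)^j\hat H(t)$ gives $|H^{(j)}|\le C(j+1)^42^jK$. The same bound, with another constant, holds for $K^{(j)}=H^{(j)}*K$ by (b). A sufficiently large $A$ gives (d). ∎

### B Proof of Lemma 2

A $1$-flow consists of the translates of $u_0$ by $-\lambda$. One endpoint has second moment at least $1$, and $u_0=\delta_0$ attains this bound.

In a $2$-flow, $u_\lambda$ is $u_1$ convolved with a centered Gaussian of variance $2(1-\lambda)$. So $u_{-1}$ has second moment at least $4$, and $u_1=\delta_0$ attains this bound.

For the limit we use Bohman's theorem [18, 19]. It states that a probability law whose characteristic function vanishes for $|t|\ge1$ has second moment at least $\pi^2$. The density $\Phi(y)=4\pi\cos^2(y/2)/(\pi^2-y^2)^2$ satisfies the hypothesis and attains equality.

*Lower limit.* Given a $k$-flow, let $\bar u=u_0$ for even $k$, and $\bar u=\frac12\int_{-1}^1u_\lambda\,d\lambda$ for odd $k$. In the even case, $|\hat u_{\pm1}|\le1$ gives $|\hat u_0(t)|\le e^{-t^k}$. In the odd case, $\bar u$ has transform $\hat u_0(t)\sin(t^k)/t^k$. In both cases the transform of $\bar u$ has modulus at most $|t|^{-k}$.

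Take flows within $1/k$ of the infimum, along a subsequence realizing $\liminf\kappa_k$, which we may assume finite. The laws $\bar u$ are tight. Any weak limit has second moment at most $(\liminf\kappa_k)^2$. Its transform vanishes for $|t|>1$, and by continuity for $|t|\ge1$. Thus $\liminf\kappa_k\ge\pi$.

*Upper limit.* Fix $b>1$ and $0<\gamma<1$, and let $U=(1-\gamma)\Phi_b+\gamma K_b$. By Lemma 1(b), $U/K$ lies between two positive constants. Take a smooth real even $\chi$ that equals $1$ on $[-1/b,1/b]$ and has compact support in $(-1,1)$. As $k\to\infty$,

$$\psi_\lambda(t)=\chi(t)\big(e^{-\lambda(\mathrm it)^k}-1\big)\longrightarrow0\quad\text{in }C^4,\text{ uniformly in }|\lambda|\le1.$$

The inverse transform $\check\psi_\lambda$ is real and has integral zero. By Lemma 1(b) and (c), $|U*\check\psi_\lambda|\le o(1)\,U$. For large $k$, the functions $U+U*\check\psi_\lambda$ are therefore probability densities. Their transforms are $\hat U(t)e^{-\lambda(\mathrm it)^k}$, so they form a $k$-flow. Hence

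$$\limsup_k\kappa_k^2\le b^2\big((1-\gamma)\pi^2+\gamma v\big).$$

Let $b\to1$ and $\gamma\to0$. ∎
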